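\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,array,enumitem}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ares}{A_{\mathrm{res}}}
\newcommand{\Gres}{\Gamma_{\mathrm{res}}}
\newcommand{\Gh}{\Gamma_h}
\newcommand{\thetaw}{\theta_w}
\newcommand{\phig}{\phi_g}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Proj}{P_\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tc}{T_{\mathrm{conv}}}
\newcommand{\Tp}{T_{\mathrm{prune}}}
\DeclareMathOperator{\sym}{sym}

\title{Homeostatic Convergence of INCRT:\\
  A Proof by Counting Dimensions}
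\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that both adds and removes attention heads may keep doing
so for ever.
For the Incremental Transformer (INCRT), Cirrincione's homeostatic
convergence theorem asserts that the process stops, without
oscillation, at a minimal and sufficient architecture.
The original argument weighs the energy gained by growth against the
energy lost by pruning.

This paper gives a proof in which nothing has to be weighed.
The energy along a head's direction is fixed at birth and exceeds the
pruning threshold, so no grown head is ever pruned.
The directions are orthonormal, so at most $d$ heads are born in
dimension $d$.
Exact eigenvectors are not needed, and the Lyapunov function plays no
part in termination.

The theorem as printed needs two corrections.
Its proof tacitly takes the task operator to be fixed and the pruning
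score to reflect captured energy; both conventions are made explicit
here, and a $2\times2$ example shows that the theorem fails without
the first.
Its upper bound on the final scores is false for the natural score,
and holds after a cap that changes no run.
All its other conclusions are proved.
The argument also sharpens the upper bound on the head count and
extends to two classes of moving operators.
\end{abstract}

%% ==================================================================
\section{Introduction}
\label{sec:intro}

Many attention heads of a trained Transformer can be deleted at little
cost in accuracy \cite{voita2019,michel2019}.
INCRT \cite{incrt} responds by choosing the heads during training.
It adds a head when a residual matrix has an eigenvalue above a growth
threshold $\thetaw$, and removes a head whose score stays below a
smaller threshold $\phig$.
Its main guarantee, homeostatic convergence \cite[Theorem~6]{incrt},
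has three parts: a Lyapunov function $W_t$ never increases, no head is
cyclically pruned and regrown, and the process stops with neither rule
applicable.

The original proof is an amortised argument.
Deflation by an exact eigenvector lowers the squared residual by at
least $\thetaw^2$, and a pruning event raises it by at most $\phig^2$,
so a cycle makes net progress.
This leaves a gap.
The argument allows $W_t$ to rise at a pruning event, so it does not
establish monotonicity, and it then uses monotonicity to exclude
oscillation.

One equality removes both the amortisation and the gap.
The residual matrix is $\Proj B\Proj$, where $B$ is the task operator
and $\Proj$ projects away the directions already captured.
A new direction $u$ lies in the range of $\Proj$, and therefore
\[
  u^\top B u \;=\; u^\top \Proj B\Proj\, u .
\]
The right side is at least $\thetaw$ when the head is born.
The left side does not involve the other heads.
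Thus no later event can make the head redundant, and it only remains
to count orthonormal vectors.

Section~\ref{sec:background} discusses earlier work.
Section~\ref{sec:architecture} fixes the model and its assumptions,
and Section~\ref{sec:theory} states the results.
Section~\ref{sec:examples} shows why the printed statements need
correction.
Section~\ref{sec:discussion} compares the two proofs and lists the
limitations.

\paragraph{Contributions.}
The main contribution is the proof of Theorem~\ref{thm:homeo}
(homeostatic convergence), which takes three short paragraphs in
Appendix~\ref{app:homeo} and invokes no outside result.
The theorem differs from the printed one by the explicit hypotheses H1
and H2 of Table~\ref{tab:assumptions} and by the inequality treated in
Remark~\ref{rem:cap}.
Three complements follow, none of which is needed for that proof:
(C1)~a head-count bound with no logarithmic factor
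(Theorem~\ref{thm:count});
(C2)~convergence when the operator moves
(Theorems~\ref{thm:moving} and~\ref{thm:mean}); and
(C3)~counterexamples to the uncorrected statements
(Section~\ref{sec:examples}).

%% ==================================================================
\section{Background and Related Work}
\label{sec:background}

\subsection{The INCRT Family}

The algorithm, the function $W_t$ and the convergence statement are
due to Cirrincione \cite{incrt}.
That paper also observes that $\phig<\thetaw$ protects a head from
immediate pruning, and remarks in its experiments that a stationary
task should cause no pruning.
The present proof establishes this remark first and derives the
theorem from it.

DDCL-INCRT \cite{ddcl} combines the growth rule with prototype layers.
It lists finite convergence of INCRT as inherited, and states ordering,
uniqueness and minimality results for the combined system;
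Theorem~\ref{thm:count}(ii) is close to these in content.
INCRT is applied to adaptive control in \cite{temporal}.
The runtime variant of \cite{runtime} uses an effective-rank trigger
and a cap on the number of heads, and its Proposition~11 treats
convergence when the rank signal has a limit.
The comparison below is with \cite[Appendix~A.3]{incrt}, the only
earlier proof of the homeostatic theorem known to the present author.

\subsection{Forward--Backward Greedy Methods}

Forward--backward selection terminates because deletions give back
only a fraction of what additions gain \cite{zhang2008,jalali2011}.
The original INCRT argument is of this type.
Such accounting is natural in regression, where a new feature can make
an older, correlated one useless.
With a fixed operator this cannot happen in INCRT.

\subsection{Deflation and Hysteresis}

The passage from $B$ to $\Proj B\Proj$ is projection deflation, studied
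by Mackey \cite{mackey2008} for directions that need not be
eigenvectors.
Termination by exhausting the dimension is the standard argument for
orthogonal matching pursuit \cite{pati1993}.
The idea that a margin between thresholds stops switching once the
signals settle comes from hysteresis switching in adaptive control
\cite{morse1992}, and underlies Theorem~\ref{thm:moving}.
No novelty is claimed for these ideas beyond their use for INCRT.

%% ==================================================================
\section{The INCRT Architecture}
\label{sec:architecture}

\subsection{Notation}
\label{sec:notation}

The number of layers is finite and fixed, as in
\cite[Algorithm~1]{incrt}, and the layer index is suppressed.
A layer has an input $X\in\R^{n\times d}$, and each of its heads has a
skew-symmetric motor $M_a^h\in\R^{d\times d}$.
The mean motor of the active heads is $\overline{M}_a$.
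A layer starts with one \emph{seed} head, which owns no direction.
Each \emph{grown} head $h$ owns a unit vector $u_h$, fixed at birth
and orthogonal to the directions owned at that time.
Let $\Proj$ be the orthogonal projector onto the complement of the
directions owned by active heads.
With $\sym(C)=(C+C^\top)/2$, the task operator, residual matrix and
residual energy are
\begin{equation}\label{eq:ares}
  B=\sym(X^\top X\,\overline{M}_a),\qquad
  \Ares=\Proj B\Proj,\qquad
  \Gres=\norm{\Ares}_F .
\end{equation}
An unsubscripted matrix norm is the operator norm.
In the \emph{rank-two variant} of \cite[Appendix~A.4]{incrt}, a grown
head also owns a unit vector $u_h^-$, orthogonal to $u_h$ and to the
other owned directions.
The theorems cover both variants unless stated otherwise.

In an orthonormal basis containing the owned directions, $\Ares$ is
simply $B$ with the corresponding rows and columns set to zero.
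One of the entries erased by $h$ alone is the diagonal entry
$u_h^\top Bu_h$.
Hence, for a given $B$,
\begin{equation}\label{eq:erase}
  \Gres^2(\text{without }h)-\Gres^2(\text{with }h)
  \;\ge\;(u_h^\top Bu_h)^2 .
\end{equation}

Each head has a pruning score $\Gh$ and a gate error $V_h\ge0$.
The Lyapunov function is
\[
  W_t=\sum_{\text{layers}}\Gres(t)^2+\sum_{h\text{ active}}V_h(t),
\]
with the residual squared, as in the calculation of
\cite[Appendix~A.3]{incrt}.
The gates are called \emph{exact} if each $u_h$ is a top eigenvector
of the residual that triggers its birth and all $V_h$ vanish.

\subsection{The Complete Algorithm}

Algorithm~\ref{alg:incrt} is the structural part of INCRT.
An \emph{event} is a birth or a removal, and every test refers to the
current set of heads.

\begin{algorithm}[ht]
\caption{Growth, pruning and stopping in INCRT.}
\label{alg:incrt}
\begin{algorithmic}[1]
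\For{each step $t=1,2,\dots$}
  \For{each layer}
    \If{$\lmax(\Ares)>\thetaw$ and $\Tc$ steps have passed since its
        last birth or the start}
      \State add a head $h$ whose direction $u_h$ lies in the range
        of $\Proj$
    \EndIf
    \State remove each head that has had $\Gh<\phig$ for $\Tp$
      consecutive steps
  \EndFor
  \State \textbf{stop} if $\lmax(\Ares)\le\thetaw$ in all layers and
    $\Gh\ge\phig$ for all active heads
\EndFor
\end{algorithmic}
\end{algorithm}

The growth test of \cite{incrt} also asks that $\lmin(\Ares)<\phi_w$,
for a threshold $\phi_w$ whose value is not given.
It is taken here to be positive, like the other thresholds, and the
condition then always holds.
Indeed, $\Ares$ is singular if $\Proj\ne I$.
Otherwise $\Ares=B$ has trace zero, because $X^\top X$ is symmetric and
$\overline{M}_a$ is skew-symmetric.
In both cases $\lmin(\Ares)\le0$.

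\subsection{Assumptions}

Table~\ref{tab:assumptions} lists the hypotheses.
The labels A5 and A6 are those of \cite{incrt}.
Its assumption A1, that the extreme eigenvalues are simple at each
birth, is not needed.

\begin{table}[ht]
\centering\small
\caption{Assumptions and their status in \cite{incrt}.}
\label{tab:assumptions}
\begin{tabular}{p{0.9cm} p{9.3cm} p{3.7cm}}
\toprule
Label & Statement & Status \\
\midrule
A5 & $0<\phig<\thetaw$. & Stated \\[3pt]
A6 & The gate has converged by the time of a birth: the triggering
     residual satisfies $u_h^\top\Ares u_h\ge\thetaw$, the new head has
     $V_h\le\thetaw^2$, and no gate error increases with time.
   & Stated informally; quantified here \\[3pt]
H1 & In each layer $B$ is constant. & Tacit \\[3pt]
H2 & Scores are determined by $B$ and the active heads.
     For a grown head, $u_h^\top Bu_h>\phig$ implies $\Gh\ge\phig$.
   & Tacit \\
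\bottomrule
\end{tabular}
\end{table}

The original proof takes $u_h$ to be an exact top eigenvector, requires
$V_h<\thetaw^2$ at birth, and allows for no increase between events.
A6 asks for no more than this, and exact gates satisfy it.
Appendix~\ref{app:gate} shows how finitely many gate updates can
achieve it.

H1 enters the original proof through the identity
$\|\Ares^{(K+1)}\|_F^2=\|\Ares^{(K)}\|_F^2-\lambda_1^2$, which treats
successive residuals as deflations of one matrix.

The score $\Gh$ is described in \cite{incrt} as a directional energy,
but no formula is given.
The property used there is that removing a head with $\Gh<\phig$
returns at most $\phig^2$ to the squared residual.
By Eq.~\eqref{eq:erase}, this forces $u_h^\top Bu_h\le\phig$, which is
the implication in H2.
No particular formula therefore has to be chosen.
For example, H2 admits $|u_h^\top Bu_h|$, $\norm{Bu_h}$, and the square
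root of the left side of Eq.~\eqref{eq:erase}.

%% ==================================================================
\section{Theoretical Foundations}
\label{sec:theory}

Convergence is treated first, then the number of heads, and finally
operators that change during the run.
Appendix~\ref{app:proofs} contains the full proofs.

\subsection{Homeostatic Convergence}

\begin{theorem}[Homeostatic convergence]
\label{thm:homeo}
Under \textup{A5}, \textup{A6}, \textup{H1} and \textup{H2}, every run
of Algorithm~\ref{alg:incrt} has the following properties.
\begin{enumerate}[leftmargin=2.5em,label=\upshape(\roman*)]
\item $W_t$ never increases, and neither does $\Gres$ in any layer.
\item No grown head is ever pruned. In particular, there is no cycle
  of addition, removal and re-addition.
\item The run stops after finitely many steps and at most $d$ births
  per layer. The final configuration is minimal and sufficient:
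  $\Gh\ge\phig$ for every active head, and $\lmax(\Ares)\le\thetaw$ in
  every layer.
\end{enumerate}
\end{theorem}

The parts are proved in the order (ii), (iii), (i).
The number $u_h^\top Bu_h$ is at least $\thetaw$ at birth and never
changes, which gives (ii).
There are at most $d$ orthonormal vectors in $\R^d$, which gives (iii).
Entries of $B$ are erased and never restored, which gives (i).
For exact gates, part (i) also covers the reading of $W_t$ in which the
residual is not squared.

\begin{remark}[The inequality $\Gh\le\thetaw$]
\label{rem:cap}
The printed part (iii) also asserts $\Gh\le\thetaw$.
This is false when $\Gh$ is the captured energy
(Section~\ref{sec:ex-score}), since a head is born precisely to capture
more than $\thetaw$.
However, the algorithm sees the score only through the test
$\Gh<\phig$.
Replacing $\Gh$ by $\min\{\Gh,\thetaw\}$ changes no run and preserves
H2.
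For this capped score, Theorem~\ref{thm:homeo} gives
$\phig\le\Gh\le\thetaw$ as printed.
\end{remark}

\subsection{Geometric Complexity Bound}

Fix a layer that ends with $K^*\ge1$ grown heads, and put
$\Gamma_0=\norm{B}_F$.
Let $\delta_0>0$ be a lower bound on the captured energies
$u_h^\top Bu_h$.
In the rank-two variant let $\delta_r\in[0,\delta_0]$ be a lower bound
on the numbers $|(u_h^-)^\top Bu_h^-|$; otherwise put $\delta_r=0$.
Following \cite{incrt}, set $\kappa_T=\Gamma_0/\delta_0$ and
$c=1/(1+\delta_r^2/\delta_0^2)\in[1/2,1]$.

\begin{theorem}[Head count]
\label{thm:count}
Under the assumptions of Theorem~\ref{thm:homeo}:
\begin{enumerate}[leftmargin=2.5em,label=\upshape(\roman*)]
\item $K^*\le c\,\kappa_T^2$ and $K^*\le(\Gamma_0/\thetaw)^2$.
  Consequently
  \begin{equation}\label{eq:count}
    K^*\log K^*\;\le\;2c\,\kappa_T^2\log(\Gamma_0/\thetaw).
  \end{equation}
\item With exact gates and one direction per head, $K^*$ is the number
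  of eigenvalues of $B$ above $\thetaw$, counted with multiplicity.
  No smaller set of directions achieves $\lmax(\Ares)\le\thetaw$.
\end{enumerate}
\end{theorem}

For $K^*\ge2$, Eq.~\eqref{eq:count} contains the upper half of the law
$K^*=\Theta(\kappa_T^2\log(\Gamma_0/\thetaw))$ stated in
\cite[Theorem~7]{incrt}, including its efficiency constant $c$.
The lower half is false (Section~\ref{sec:ex-count}).
Part (ii) is the classical Courant--Fischer argument \cite{horn2013}
applied to INCRT.

\subsection{Convergence with Moving Target}

Now drop H1, so that $B$ may change between steps and at events,
possibly in response to the run.
The margin $\thetaw-\phig$ can absorb both this motion and the
inaccuracy of the gate.

\begin{theorem}[Bounded drift]
\label{thm:moving}
Assume \textup{A5} and \textup{H2}, and let $\omega,\varepsilon\ge0$
satisfy $\omega+\varepsilon\le\thetaw-\phig$.
Suppose that in each layer, from step $t_0$ on, any two values of $B$
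differ by at most $\omega$ in operator norm, and every birth has
$u_h^\top\Ares u_h\ge\lmax(\Ares)-\varepsilon$.
Then no head born from step $t_0$ on is pruned, and only finitely many
events occur.
Either the run stops, or $\lmax(\Ares)\le\thetaw$ in every layer at all
sufficiently late steps.
If $\Tp=1$, the run stops.
\end{theorem}

The drift condition holds for every convergent sequence of operators
when $\omega>0$.
It also allows small fluctuations that never die out.

There is a second source of motion.
Even with frozen data and weights, a literal use of
Eq.~\eqref{eq:ares} changes $B$ at each event, because the mean motor
is recomputed.
In \cite{incrt} a new motor is
$\sigma\bigl(u_h(u_h^-)^\top-u_h^-u_h^\top\bigr)$, where $\sigma>0$ is
small and the minor probe $u_h^-$ is a unit vector orthogonal to $u_h$.

\begin{theorem}[Recomputed mean motor]
\label{thm:mean}
Consider one layer with fixed $X$, motors frozen after initialisation,
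and $B$ recomputed after every event.
Assume exact gates, \textup{A5}, \textup{H2}, and that the seed's score
stays at least $\phig$.
If
\[
  \omega:=\sqrt2\,d\,\sigma\norm{X}^2\;\le\;\thetaw/2-\phig ,
\]
then all three conclusions of Theorem~\ref{thm:homeo} hold.
\end{theorem}

The default $\phig=0.05\,\thetaw$ of \cite{incrt} meets this condition
for small $\sigma$.
The factor $1/2$ cannot be increased (Section~\ref{sec:ex-cycle}).

%% ==================================================================
\section{Counterexamples}
\label{sec:examples}

All examples have exact gates and one direction per head.
Grown heads have score $\Gh=|u_h^\top Bu_h|$, and the seed has constant
score $\thetaw$.
The basic instance has seed motor $aJ$ with $a>\thetaw$, where
\[
  X=\begin{pmatrix}1&1\end{pmatrix},\qquad
  J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
  D:=\sym(X^\top XJ)=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
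\]
Thus $B=aD$ initially.
The printed assumptions A1, A5 and A6 hold in every example.

\subsection{The Upper Bound on the Scores}
\label{sec:ex-score}

Keep $B=aD$ fixed.
One head is born along $e_1$, the residual becomes
$\mathrm{diag}(0,-a)$, and the run stops with $\Gh=a>\thetaw$.
The other two scores listed in Section~\ref{sec:architecture} also
equal $a$.
Moreover, $\Gres=a>\thetaw$ at the end.
Sufficiency must therefore mean $\lmax(\Ares)\le\thetaw$, as in
\cite[Theorem~6]{incrt}; the Frobenius-norm version in
\cite[Section~3.1]{incrt} can fail.

\subsection{Oscillation without a Fixed Operator}
\label{sec:ex-cycle}

Let $\thetaw/2<\phig<\thetaw$.
Choose $\thetaw<a<2\phig$ and $0<\sigma<2\phig-a$, and recompute the
mean motor after each event.
The first head is born along $e_1$ with motor $\pm\sigma J$, so $B$
becomes $\tfrac12(a\pm\sigma)D$.
The head's score is now below $\phig$, and the stopping test fails
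until it is pruned.
Pruning restores $\Ares=aD$, so the test still fails and the same head
is born again.
The cycle repeats for ever, and each pruning raises $W_t$ from
$(a\pm\sigma)^2/4$ to $2a^2$.
All three parts of the printed theorem fail.
Some hypothesis beyond A1, A5 and A6 is therefore necessary.

\subsection{The Lower Bound on the Head Count}
\label{sec:ex-count}

Take the direct sum of $m\ge2$ basic instances with distinct
$a_1,\dots,a_m>\thetaw$, and keep $B$ fixed.
Theorem~\ref{thm:count} gives $K^*=m$ and
\[
  \frac{K^*}{\kappa_T^2\log(\Gamma_0/\thetaw)}\le\frac{2}{\log m}
  \longrightarrow0 .
\]
Hence the head-count law has no matching lower bound.

%% ==================================================================
\section{Discussion}
\label{sec:discussion}

The original argument uses exact eigenvectors, a spectral deflation
identity, and a comparison of gains and losses over growth--pruning
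cycles.
The present one uses a diagonal entry of $B$ and the dimension of the
space.
It needs less from the gate, since any direction of energy at least
$\thetaw$ will do.
It also closes the gap in parts (i) and (ii), because the events that
could raise $W_t$ never occur.
Since termination no longer depends on $W_t$, the same reasoning
applies in Theorem~\ref{thm:moving}, where $W_t$ need not be monotone.

Three limitations should be noted.
First, nothing here shows that gradient training keeps $B$ within the
drift allowed by Theorem~\ref{thm:moving}.
Second, growth in depth is not covered, nor is it by the original
proof.
Third, the fixed-operator model does not explain the experiments of
\cite{incrt}.
At the reported threshold $\thetaw=0.4\,\Gamma_0$,
Theorem~\ref{thm:count} allows at most six grown heads, whereas the
main experiments end with 130 to 191.
Those runs must lie outside the assumptions of
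Table~\ref{tab:assumptions}.

%% ==================================================================
\section{Conclusion}
\label{sec:conclusion}

With a fixed task operator, INCRT converges because each grown head
keeps the energy that justified its birth, and only $d$ such heads fit
in a layer.
The same observation bounds the number of heads and tolerates a
controlled motion of the operator.
It remains open to derive such control from the training dynamics.

%% ==================================================================
\appendix
\section{Proofs of Main Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:homeo} (Homeostatic Convergence)}
\label{app:homeo}

\textit{Part~(ii).}
Just before $h$ is born, $\Proj u_h=u_h$.
By A6 and A5,
\begin{equation}\label{eq:key}
  u_h^\top Bu_h=u_h^\top\Ares u_h\ge\thetaw>\phig .
\end{equation}
By H1 the left side never changes.
By H2, $\Gh\ge\phig$ from then on, so $h$ is never pruned.

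\textit{Part~(iii).}
All directions born in a layer are therefore orthonormal, so the layer
has at most $d$ births.
Its only other possible event is the removal of the seed.
If the run never stopped, then after the last event the residuals and
scores would be constant and would fail the stopping test.
But $\lmax(\Ares)>\thetaw$ would cause a birth within $\Tc$ steps, and
$\Gh<\phig$ a removal within $\Tp$ steps.
So the run stops, and the stopping test is the stated conclusion.

\textit{Part~(i).}
By Eqs.~\eqref{eq:erase} and~\eqref{eq:key}, a birth lowers $\Gres^2$
by at least $\thetaw^2$, while it adds a term $V_h\le\thetaw^2$.
Nothing else changes a residual, since seeds own no direction.
The existing terms $V_h\ge0$ can only decrease, stay constant or be
removed. \qed

\subsection{Proof of Theorem~\ref{thm:count} (Head Count)}

\textit{Part~(i).}
Write $B$ in an orthonormal basis containing the owned directions.
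Its squared diagonal entries sum to at most $\Gamma_0^2$.
Hence $K^*(\delta_0^2+\delta_r^2)\le\Gamma_0^2$ and, by
Eq.~\eqref{eq:key}, $K^*\thetaw^2\le\Gamma_0^2$.
These are the two bounds.
The second gives $0\le\log K^*\le2\log(\Gamma_0/\thetaw)$, and
multiplying by the first gives Eq.~\eqref{eq:count}.

\textit{Part~(ii).}
Let $E$ be the sum of the eigenspaces of $B$ with eigenvalue above
$\thetaw$.
If the directions owned so far are eigenvectors of $B$, then $\Proj$
commutes with $B$, so the next direction is also an eigenvector of $B$
and lies in $E$.
By induction, $K^*\le\dim E$.
Conversely, given fewer than $\dim E$ directions, some unit vector
$x\in E$ is orthogonal to all of them.
Their residual then has $x^\top\Ares x=x^\top Bx>\thetaw$.
Such a set is not sufficient, and in particular $K^*\ge\dim E$. \qed

\subsection{Proof of Theorem~\ref{thm:moving} (Bounded Drift)}

A head born from step $t_0$ on has
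$u_h^\top Bu_h=u_h^\top\Ares u_h>\thetaw-\varepsilon$ just before its
birth.
At every later time,
$u_h^\top Bu_h>\thetaw-\varepsilon-\omega\ge\phig$, so by H2 it is
never pruned.
The directions of these heads are orthonormal, so each layer has at
most $d$ of them.
Each of the finitely many older heads is removed at most once.
The number of events is therefore finite.

Suppose the run does not stop.
At every sufficiently late step the dwell time has elapsed and no birth
occurs, so $\lmax(\Ares)\le\thetaw$ in every layer.
If $\Tp=1$, the absence of removals also gives $\Gh\ge\phig$ for all
active heads.
The stopping test then succeeds, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:mean} (Recomputed Mean Motor)}

Consider the run before its first removal, if there is one.
There are at most $d$ births, with directions $u_1,u_2,\dots$
Let $S_j=\sym(X^\top X\sum_hM_a^h)$ when $j$ heads, including the seed,
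are active, so that $B=S_j/j$ at that time.
A new motor has Frobenius norm $\sqrt2\sigma$, so
$\norm{S_i-S_j}_F\le\omega$ for all $i,j$.

The vector $u_j$ maximises $x^\top S_jx$ among the unit vectors in the
range of $\Proj$ just before birth $j$.
For $K\ge j$, the vector $u_K$ is one of these.
Therefore
\[
  u_j^\top S_{K+1}u_j
  \;\ge\;u_j^\top S_ju_j-\omega
  \;\ge\;u_K^\top S_ju_K-\omega
  \;\ge\;u_K^\top S_Ku_K-2\omega
  \;>\;K\thetaw-2\omega .
\]
Division by $K+1$ shows that, after birth $K$, every grown head has
$u_j^\top Bu_j>\thetaw/2-\omega\ge\phig$.
By H2 and the assumption on the seed, there is no first removal.
This proves (ii), and (iii) follows as in Appendix~\ref{app:homeo},
since $B$ is constant between events.

For (i), let $\Gamma$ and $\Gamma'$ be the residual energies before and
after birth $K$.
Erasing rows and columns does not increase the Frobenius norm, so
$(K+1)\Gamma'\le K\Gamma+\omega$.
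The growth test gives $\Gamma>\thetaw>\omega$, whence
$\Gamma'<\Gamma$.
All $V_h$ vanish, so $W_t$ never increases. \qed

%% ==================================================================
\section{Gate Accuracy in Finite Time (Supplementary)}
\label{app:gate}

A6 is a hypothesis both here and in \cite{incrt}.
The following standard power-method estimate shows how Oja's rule
\cite{oja1982} can meet it.
It is the only place where a spectral gap appears.

\begin{proposition}[Contraction of the probe]
Let $A$ be symmetric with eigenvalues
$\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and top eigenvector $v_1$,
and let $0<\eta\le1/(\lambda_1-\lambda_d)$.
Let $u$ be a unit vector not orthogonal to $v_1$, and put
$R=u^\top Au$.
Replacing $u$ by the normalisation of $u+\eta(Au-Ru)$ multiplies the
tangent of its angle with the line $\R v_1$ by at most
$1-\eta(\lambda_1-\lambda_2)/2$.
\end{proposition}

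\begin{proof}
In an eigenbasis, before normalisation, coordinate $i$ is multiplied by
$m_i=1+\eta(\lambda_i-R)$.
Here $1\le m_1\le2$, and $0\le m_i\le m_1-\eta(\lambda_1-\lambda_2)$
for $i\ge2$.
So $0\le m_i/m_1\le1-\eta(\lambda_1-\lambda_2)/2$ for $i\ge2$.
\end{proof}

Take $A$ to be the residual that triggers a birth.
A probe started in the range of $\Proj$ stays there, and its Rayleigh
quotient tends to $\lambda_1>\thetaw$.
If $\lambda_d$ is simple, the proposition applied to $-A$ handles a
minor probe driven by plain Rayleigh-quotient descent.
Let $V_h$ be the sum of the two squared tangents, measured throughout
against this same $A$.
Then $V_h$ decreases geometrically, and the requirements of A6 on the
new head are met after finitely many updates.
The number of updates depends on the spectrum, the threshold, the step
size and the starting vectors.

%% ==================================================================
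\begin{thebibliography}{99}

\bibitem{incrt}
G.~Cirrincione.
INCRT: An incremental transformer that determines its own architecture.
arXiv:2604.10703, 2026.

\bibitem{ddcl}
G.~Cirrincione.
DDCL-INCRT: A self-organising transformer with hierarchical prototype
structure (theoretical foundations).
arXiv:2604.01880, 2026.

\bibitem{temporal}
G.~Cirrincione and A.~Fagiolini.
Temporal attention for adaptive control of Euler--Lagrange systems with
unobservable memory.
arXiv:2605.06877, 2026.

\bibitem{runtime}
G.~Cirrincione and A.~Fagiolini.
Runtime-incremental transformer for reinforcement-learning-based
adaptive control.
arXiv:2609.13545, 2026.

\bibitem{horn2013}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}, 2nd edition.
Cambridge University Press, 2013.

\bibitem{jalali2011}
A.~Jalali, C.~Johnson and P.~Ravikumar.
On learning discrete graphical models using greedy methods.
arXiv:1107.3258, 2011.

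\bibitem{mackey2008}
L.~Mackey.
Deflation methods for sparse PCA.
In \emph{Advances in Neural Information Processing Systems 21},
pages 1017--1024, 2008.

\bibitem{michel2019}
P.~Michel, O.~Levy and G.~Neubig.
Are sixteen heads really better than one?
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{morse1992}
A.~S. Morse, D.~Q. Mayne and G.~C. Goodwin.
Applications of hysteresis switching in parameter adaptive control.
\emph{IEEE Transactions on Automatic Control}, 37(9):1343--1354, 1992.

\bibitem{oja1982}
E.~Oja.
Simplified neuron model as a principal component analyzer.
\emph{Journal of Mathematical Biology}, 15:267--273, 1982.

\bibitem{pati1993}
Y.~C. Pati, R.~Rezaiifar and P.~S. Krishnaprasad.
Orthogonal matching pursuit: Recursive function approximation with
applications to wavelet decomposition.
In \emph{Proceedings of the 27th Asilomar Conference on Signals,
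Systems and Computers}, pages 40--44, 1993.

\bibitem{voita2019}
E.~Voita, D.~Talbot, F.~Moiseev, R.~Sennrich and I.~Titov.
Analyzing multi-head self-attention: Specialized heads do the heavy
lifting, the rest can be pruned.
In \emph{Proceedings of ACL}, 2019.

\bibitem{zhang2008}
T.~Zhang.
Adaptive forward-backward greedy algorithm for sparse learning with
linear models.
In \emph{Advances in Neural Information Processing Systems 21},
pages 1921--1928, 2008.

\end{thebibliography}

\end{document}
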